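# Adding and Copying: A Convergence Dichotomy for LP-SparseMAP

Claude

*Autonomous unpublished manuscript*

## Abstract

LP-SparseMAP turns a factor graph into a differentiable layer, computing its output and its gradient by iterations that treat each factor separately. We ask which choices of factors make these iterations fast, and answer for every library of factors over binary variables and every bound on the variable degree. Two patterns on three variables decide the matter: *adding* ($x_1+x_2+x_3=1$) and *copying* ($x_1=x_2=x_3$). If either is unavailable, both passes converge linearly at a polynomial rate, whatever the arity of the factors. If both are available, both passes can need exponentially many iterations with bounded scores. The fast cases are exactly those in which every local polytope is half-integral. Matching attention and pairwise binary models are fast. Dependency parsing with valency constraints, the motivating example for LP-SparseMAP, is exponentially slow in the worst case.

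## 1 Introduction

Structured hidden layers let a neural network reason about trees, alignments or sets of labels while being trained by gradient descent. **LP-SparseMAP** (Niculae and Martins, 2020) makes such layers modular. The user assembles a graph from a library of factors, and two generic algorithms do the rest: ADMM in the forward pass, and a power iteration in the backward pass.

Little is known about the price of this freedom. The forward pass inherits a sublinear rate from AD³ (Martins et al., 2015), with an instance-dependent constant. The backward pass is known to converge, with no stated rate. Polynomial linear rates exist for related algorithms on submodular factors (Nishihara et al., 2014; Li and Milenkovic, 2018), but they do not cover the logic constraints and coarse factors that LP-SparseMAP was designed for.

We therefore ask: **for which factor libraries does LP-SparseMAP converge in polynomially many iterations?** Our contributions are as follows.

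- We give a complete classification by two forbidden patterns. It allows infinite libraries, unbounded arity, hard constraints and higher-order scores.
- On the fast side, with $d$ variables of degree at most $\Delta$, both passes need $O(\Delta d^2\log(1/\epsilon))$ iterations, the forward pass after a polynomial overhead. No nondegeneracy assumption is made.
- On the slow side, both passes can need $2^{\Omega(d)}$ iterations. The backward pass can satisfy its stopping test while returning a vector of constant norm in place of a zero gradient.
- We prove exponential lower bounds, in the sentence length, for the tree-plus-budget parser of Niculae and Martins.

## 2 Background

### 2.1 Notation

A factor graph has $d$ variables. Each factor acts on a nonempty list of distinct variables, and variable $i$ belongs to $\deg(i)\in\{1,\dots,\Delta\}$ factors. A *local* vector $x$ has one entry $x_{fi}$ for each factor $f$ and variable $i\in f$. On local vectors we use the inner product

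$$\langle x,x'\rangle=\sum_{f}\sum_{i\in f}\frac{x_{fi}\,x'_{fi}}{\deg(i)},$$

which is equivalent to the degree rescaling in LP-SparseMAP. The selector $(C\mu)_{fi}=\mu_i$ is then an isometry from Euclidean $\mathbb R^d$, and its adjoint $C^*$ averages the copies of each variable. We write $U$ for the range of $C$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are unweighted.

The direction space of a polytope $F$ is $T_F=\operatorname{span}(F-F)$, and $P_T$ is the orthogonal projection onto $T$. A **block space** is a subspace with a basis of $\{0,\pm1\}$-vectors having disjoint supports. Equivalently, it is defined by equations of the forms $v_i=0$ and $v_i=\pm v_j$.

### 2.2 Factors and their cells

A factor has finitely many configurations $y$, each with an assignment $m_y\in\{0,1\}^{d_f}$ and a possibly empty vector $n_y$ of additional features. These are the columns of $M_f$ and $N_f$. Given additional scores $\eta_{f,N}$, let

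$$g_f(x_f)=\min\{-\eta_{f,N}^\top N_fp:\ p\in\triangle,\ M_fp=x_f\},\qquad g(x)=\sum_f g_f(x_f),$$

where $\triangle$ is the probability simplex. For unary scores $\eta\in\mathbb R^d$, LP-SparseMAP returns

$$\mu^\star=\arg\min_\mu\ \tfrac12\|\mu-\eta\|^2+g(C\mu).\tag{1}$$

We assume that (1) is feasible. The *local polytope* consists of the tuples $(M_fp_f,N_fp_f)_f$ whose first components agree with some $C\mu$. The size of the scores is $R=\max\{1,\|\eta\|_\infty,\max_{f,y}|\eta_{f,N}^\top n_y|\}$.

A **cell** of a factor is the convex hull of the assignments of its best configurations, under some unary and additional scores. Without additional features, the cells are the faces of the marginal polytope. A cell of the graph is a product of cells of its factors. For fixed additional scores, the *cells of $g$* are the sets $F(w)=\{x:w\in\partial g(x)\}$. We use three standard polyhedral facts.

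- **(F1)** For small $u$, $F(w+u)$ is the face of $F(w)$ that maximizes $\langle u,\cdot\rangle$. In particular, faces of cells are cells.
- **(F2)** The function $g-\langle w,\cdot\rangle$ is constant on $F(w)$. Each $x\in\operatorname{dom}g$ lies in the relative interior of exactly one cell $F$ of $g$, and differences of elements of $\partial g(x)$ lie in $T_F^\perp$.
- **(F3)** If $w$ is in the relative interior of a face of $\partial g(x)$, that face has affine hull $w+T_{F(w)}^\perp$. This follows by applying (F1) to $\pm u$.

### 2.3 The two passes

**Forward.** Fix a step size $\gamma>0$. Starting from $\lambda^0=0$ and a fixed $\mu^0\in[0,1]^d$, ADMM iterates

$$\begin{aligned}
x^t&=\arg\min_x\ g(x)+\tfrac12\|x-C\eta\|^2+\langle\lambda^{t-1},x\rangle+\tfrac\gamma2\|x-C\mu^{t-1}\|^2,\\
\mu^t&=C^*x^t,\qquad \lambda^t=\lambda^{t-1}+\gamma(x^t-C\mu^t).
\end{aligned}\tag{2}$$

This is Algorithm 1 of Niculae and Martins, with exact local solves and the standard ADMM sign in the dual update. The pass has *reached accuracy $\epsilon$* once $\|x^t-C\mu^\star\|\le\epsilon$ for all later $t$. This quantity accounts for both the error in $\mu^t$ and the disagreement between factors.

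**Backward.** The *active* cell is the cell $F$ of $g$ with $C\mu^\star$ in its relative interior. We use exact local Jacobians. Together they form $P_{T_F}$, which is a generalized Jacobian at kinks. Algorithm 2 of Niculae and Martins repeatedly multiplies the incoming gradient by

$$W_F=C^*P_{T_F}C,\qquad\text{where}\qquad v^\top(I-W_F)v=\operatorname{dist}(Cv,T_F)^2.\tag{3}$$

The powers of $W_F$ converge to the projection $J$ onto $\{v:Cv\in T_F\}$, which equals $\partial\mu^\star/\partial\eta$ wherever that derivative exists.

For any cell $F$, let $\chi(F)$ be the reciprocal of the least nonzero eigenvalue of $I-W_F$, or $1$ if there is none. Then

$$\|W_F^t-J\|=(1-1/\chi(F))^t\qquad(t\ge1).\tag{4}$$

The **condition number** $\chi$ of the graph is the maximum of $\chi(F)$ over its cells.

## 3 The dichotomy

A factor **adds** if one of its cells, projected onto three coordinates, is the triangle

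$$\{x\in[0,1]^3:x_1+x_2+x_3=1\},$$

up to negations $x_i\mapsto1-x_i$. It **copies** if the same holds for the segment $\{x\in[0,1]^3:x_1=x_2=x_3\}$.

A *library* $\Gamma$ is any set of factors. For $\Delta\ge2$, we call $(\Gamma,\Delta)$ **wild** if some factor of $\Gamma$ adds and, in addition, either some factor copies or $\Delta\ge3$. Otherwise it is **tame**. The degree enters because a variable shared by three factors already acts as a copy.

**Proposition 1.** *Consider factor graphs built from $\Gamma$, with degrees at most $\Delta$. Fix $\gamma>0$.*

1. *If $(\Gamma,\Delta)$ is tame, the backward pass reaches accuracy $\epsilon\le1/2$ in $O(\Delta d^2\log(1/\epsilon))$ iterations. The forward pass reaches it in $\operatorname{poly}(d,\Delta)R^2+O(\Delta d^2\log(1/\epsilon))$ iterations. Neither bound depends on $\Gamma$.*
2. *If $(\Gamma,\Delta)$ is wild, then for all large $k$ there is a graph with $O(k)$ variables on which both of the following occur with $R=O(1)$.*
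   - *On an open set of unary scores, some output $\mu^\star_o$ has zero gradient, but $\|W_F^te_o\|=\Omega(1)$ for all $t\le4^k/12$, where $F$ is the active cell.*
   - *For some scores, the forward pass needs $\Omega(4^k)$ iterations to reach accuracy $3^{-k}$.*
3. *The pair $(\Gamma,\Delta)$ is tame if and only if $\mu\in\{0,\frac12,1\}^d$ at every vertex of every local polytope.*

*Proof.* Part 1 follows from (4) and Propositions 2 and 3 below. Part 2 is proved in App. D.1 and D.2. The two directions of part 3 are in App. C.3 and D.2. ∎

The classification rests on the fact that excluding one small pattern determines the shape of every cell.

**Lemma 1.** *(a) A factor does not copy if and only if every edge of every cell changes at most two coordinates. (b) A factor does not add if and only if every cell has a block space as its direction space.*

The proof is in App. A. By Gelfand and Serganova (1987), the cells in (a) are delta-matroid polytopes. The cells in (b) are described by inequalities with at most two variables each.

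**Examples.** The table classifies common factors, for sufficiently large arity.

| factor | adds | copies | tame when used alone |
|---|---|---|---|
| PAIR | no | no | for every $\Delta$ |
| binary sequence model | no | yes | for every $\Delta$ |
| XOR, OR, AtMostOne, BUDGET | yes | no | only for $\Delta=2$ |
| OROut, TREE | yes | yes | never |

The cells of a binary sequence model are cut out by conditions on consecutive pairs, because consistent pair marginals on a chain extend to a joint distribution. A cardinality factor adds a single constraint to the box, so its edges have at most two free coordinates. OROut on three variables is a simplex containing the triangle $\{000,101,011\}$ and the edge $\{000,111\}$. Both patterns for TREE appear in App. D.3.

### 3.1 Forward pass

The condition number of the backward pass also controls the forward pass, from the first iteration on. Let $\rho$ be the least positive distance between $U$ and a cell of the graph, capped at $1$. Let $\lambda^\star$ be an optimal multiplier of least norm.

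**Proposition 2.** *For any factor graph, set $V_0=\gamma\|\mu^0-\mu^\star\|^2+\|\lambda^\star\|^2/\gamma$ and $K=1+\gamma/2+(1+2/\gamma)\chi$. Then*

$$\|x^{t+1}-C\mu^\star\|^2\le\frac{V_0}{2}\exp\Big(-\frac{t-V_0/(2\rho^2)}{K}\Big).$$

The proof is in App. B. It does not wait for ADMM to identify the active cell. Once the error is below $\rho$, the current cell must meet $U$. The current subgradient is then an exact LP-MAP dual solution for nearby scores, and such solutions vary with Lipschitz constant $\sqrt\chi$.

### 3.2 Backward pass

By Lemma 1, the equations of a tame cell can be written with at most two nonzeros in each row, or at most two in each column. This gives the following bounds, proved in App. C.

**Proposition 3.** *If $(\Gamma,\Delta)$ is tame, then*

$$\chi\le128\,\Delta d^2,\qquad 1/\rho\le16\,\Delta d^{3/2},\qquad \|\lambda^\star\|\le\operatorname{poly}(d,\Delta)\,R.$$

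*For any finite $\Gamma$ and fixed $\Delta$, there is a constant $c$ such that $\chi\le c^{\,r+1}d^2$. Here $r$ is the smaller of two counts in the graph: the adding factors, and the copying factors together with the variables of degree at least three.*

A model may thus use one of the two operations freely, provided it uses the other only $O(\log d)$ times. For whole libraries, only three growth rates occur.

**Corollary 3.1.** *Fix a finite $\Gamma$ and $\Delta\ge2$. Over graphs with at most $d$ variables and all scores, the largest value of $\chi(F)$ at the active cell is:*

- *$\Theta(1)$, if every edge of every cell changes a single coordinate;*
- *$\Theta(d^2)$, in all other tame cases;*
- *$2^{\Theta(d)}$, in the wild cases.*

*Proof.* In the first case $W_F$ is diagonal, and its $i$th entry is a multiple of $1/\deg(i)$, so $\chi\le\Delta$. The other upper bounds follow from Proposition 3, and the wild lower bound from Proposition 1 and (4).

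For the quadratic lower bound, take an edge that changes two or more coordinates. Chain $m$ copies of its factor through two such coordinates, using shared variables $0,\dots,m$ and fresh variables elsewhere. The midpoints of the edges agree on a point $\bar\mu$. If $F(w)$ is the product of the edges, then $\eta=\bar\mu+C^*w$ makes it active. Its equations include $v_j=\sigma v_{j-1}$, for a fixed sign $\sigma$. Take $v_j=\sigma^jj$, and let the fresh variables of copy $j$ follow $v_{j-1}$ along the edge. Then $\operatorname{dist}(Cv,T_F)^2\le m$, while $\|v-Jv\|^2=\Omega(m^3)$. ∎

## 4 Consequences for structured layers

All our exponential lower bounds implement the system

$$\xi_{j-1}+2\xi_j=1\quad(1\le j\le k),\qquad 3\xi_k=1.\tag{5}$$

Its only solution is $\xi_j=1/3$. However, moving in the direction $(-1/2)^j$ violates only the last equation, and by an exponentially small amount. The iterations take exponentially long to distinguish this direction from a feasible one.

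### 4.1 Parsing with valency constraints

This model has one variable per dependency arc, a non-projective TREE factor, and one BUDGET factor per word that allows at most $B$ modifiers. Arcs from the root are not budgeted. Every variable has degree at most two. Since the wiring is fixed, a lower bound needs its own construction, given in App. D.3.

**Proposition 4.** *Fix $B\ge1$. For all large $k$, both lower bounds of Proposition 1(2) hold for this model on sentences of $(6B+1)(k+1)$ words, with bounded arc scores.*

### 4.2 Matching attention

LP-matching places an XOR factor on each row of an alignment matrix and an AtMostOne factor on each column. These factors do not copy and $\Delta=2$, so $\chi=O(d^2)$ and Proposition 1(1) applies. The same holds with arbitrary matroid constraints on the rows and columns.

### 4.3 Multilabel classification

The fully connected pairwise model on $d$ labels has $\Delta=d-1$ and no adding factors. Hence $\chi=O(d^3)$, for couplings of either sign. This order is attained. Put attractive couplings on a path and zero couplings elsewhere, and repeat the proof of Corollary 3.1. The degree weights now give $\operatorname{dist}(Cv,T_F)^2\le1$.

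## 5 Related work

**Rates for decomposition methods.** For two subspaces, the Friedrichs angle determines the rate of Douglas–Rachford splitting (Bauschke et al., 2014). It also governs the local rate of ADMM on polyhedral problems after identification (Liang et al., 2017). Our $\chi(F)$ is the inverse squared sine of this angle.

The closest global results concern decomposable submodular minimization. Nishihara et al. (2014) bound angles between faces through graph structure, an idea that we reuse. Ene et al. (2017) sharpen their bound, and Li and Milenkovic (2018) obtain $O(d\sum_i\deg(i)\log(1/\epsilon))$ iterations for degree-weighted alternating projections. Proposition 1 obtains a rate of the same order on regular graphs for every tame library, including non-submodular scores and hard constraints. It also shows that no other library admits a polynomial rate for these passes.

**Conditioning of linear programs.** Half-integrality for matrices with two nonzeros per row or column is classical (Hochbaum et al., 1993; Appa and Kotnyek, 2004). Ekbatani et al. (2022) survey its connection with condition numbers, and Cole et al. (2024) design a first-order LP method controlled by circuit imbalance. Our Lemma 3 allows a few exceptional rows in the classical setting. Lemma 2 is a quantitative form of the Lipschitz continuity of LP solutions (Mangasarian and Shiau, 1987), and distances like $\rho$ are studied by Deza et al. (2024).

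Průša and Werner (2015, 2019) use addition and copying gadgets to encode arbitrary linear programs in particular LP relaxations. Our lower bounds follow this idea. What we add is that these two gadgets are the only obstruction, for every library, along with the resulting iteration bounds.

**Dichotomies.** Classifying Boolean constraint languages goes back to Schaefer (1978). Feder (2001) showed that, in the presence of constants, relations other than delta-matroids can simulate variables of higher degree. Copying plays the same role here. Wang and Yoshida (2026) classify Boolean languages by the sensitivity of solutions to deleting a constraint. Our boundary is different from the boundary of discrete tractability. MAP inference with PAIR factors is NP-hard, yet PAIR is tame. AtMostOne is expressible in 2-CNF, yet it is wild at degree three.

## 6 Conclusions

LP-SparseMAP converges at a polynomial linear rate exactly when its factor graphs cannot both add and copy. The criterion can be checked one factor at a time, so it suits a modular toolkit. Our lower bounds are worst-case statements about the two iterative passes, and do not apply to solvers based on exact linear algebra. It remains open how often slow cells arise during training, and what the classification becomes when categorical variables must be shared whole.

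---

# Supplementary Material

## A Forbidden patterns

*Proof of Lemma 1.* (a) An edge of a cell is a cell. If it changes three coordinates, its projection onto them is the copying segment, up to negations. Conversely, if a cell projects onto that segment, some edge has a nonconstant projection and so changes all three coordinates.

(b) Coordinate projections of block spaces are block spaces, and the planes $\pm v_1\pm v_2\pm v_3=0$ are not. This proves one direction.

For the other, suppose that the factor does not add. Let $\mathcal P$ be the family of coordinate projections of its cells. Its members are 0/1 polytopes, and it is closed under taking faces and coordinate projections.

A *circuit* of $Q\in\mathcal P$ is an equation $a^\top x=b$, valid on $Q$, in which $a\ne0$ has inclusion-minimal support. Circuits span all valid equations. In a circuit of size two, both coordinates are nonconstant, so it is $x_i=x_j$ or $x_i+x_j=1$ up to scaling. It therefore suffices to rule out circuits of size at least three.

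Suppose that some member of $\mathcal P$ has one, and choose its size $s\ge3$ as small as possible. Projecting onto its support gives $Q\in\mathcal P$ of dimension $s-1$ in $\mathbb R^s$, lying in a hyperplane $a^\top x=b$ with every $a_i\ne0$.

*Case $s=3$.* No two vertices of $Q$ differ in just one coordinate. The pairwise Hamming distances of any three points of $\{0,1\}^3$ sum to at most $6$, so all distances between vertices equal $2$. The vertices are thus three of the four points of one parity. Negating coordinates to send the fourth point to $111$ turns them into $100,010,001$. The factor adds, a contradiction.

*Case $s\ge4$.* A facet of $Q$ has a two-dimensional space of valid equations, so none of its circuits has full support. By the choice of $s$, they all have size at most two. Two of them span this space, which contains an equation with $s\ge4$ nonzero coefficients. Both therefore have size exactly two, and both hold at $(\frac12,\dots,\frac12)$.

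This point thus lies in the affine hull of every facet of $Q$. Then $Q$ is a cone with that apex, which is impossible for a bounded set of positive dimension. ∎

## B Forward pass

### B.1 Comparing two runs

The updates (2) keep $\lambda^t\in U^\perp$. The optimality condition for $x^t$ is

$$w^t:=C\eta-x^t-\lambda^t-\gamma C(\mu^t-\mu^{t-1})\in\partial g(x^t).\tag{6}$$

Consider two runs with the same $g$, and mark their differences with a dot. Let $E_t=\gamma\|\dot\mu^t\|^2+\|\dot\lambda^t\|^2/\gamma$ be the usual ADMM potential (Boyd et al., 2011). Monotonicity of $\partial g$ gives

$$0\le\langle\dot w^t,\dot x^t\rangle=\langle C\dot\eta,\dot x^t\rangle-\|\dot x^t\|^2-\tfrac1\gamma\langle\dot\lambda^t,\dot\lambda^t-\dot\lambda^{t-1}\rangle-\gamma\langle\dot\mu^t,\dot\mu^t-\dot\mu^{t-1}\rangle.$$

Using $2\langle a,a-b\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$, we obtain

$$E_{t-1}-E_t\ge2\|\dot x^t\|^2+\gamma\|\dot\mu^t-\dot\mu^{t-1}\|^2-2\langle C\dot\eta,\dot x^t\rangle.\tag{7}$$

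### B.2 Sensitivity of dual solutions

For $z\in\mathbb R^d$, define

$$\mathcal D(z)=\{w:\ C^*w=z,\ F(w)\cap U\ne\emptyset\}.$$

The LP-MAP objective $g(C\nu)-z^\top\nu$ has a minimizer, since its domain is a nonempty polytope. By LP duality, $\nu$ is a minimizer exactly when $z\in C^*\partial g(C\nu)$, and then

$$\mathcal D(z)=\{w\in\partial g(C\nu):C^*w=z\}.\tag{8}$$

For any cell with direction space $T$, the operator $C^*P_{T^\perp}$ times its adjoint equals $I-W_F$. Hence, whenever the system is solvable,

$$\min\{\|u\|:u\in T^\perp,\ C^*u=z\}\le\sqrt\chi\,\|z\|.\tag{9}$$

**Lemma 2.** *For all $z,z'$ and $w\in\mathcal D(z)$, some $w'\in\mathcal D(z')$ satisfies $\|w-w'\|\le\sqrt\chi\,\|z-z'\|$.*

*Proof.* There are finitely many nonempty polyhedra $\mathcal K=\partial g(C\nu)$, and their images $C^*\mathcal K$ cover $\mathbb R^d$. By subdividing the segment $z_s=z+s(z'-z)$, we may assume that it lies in one image. By (8), $\mathcal D(z_s)$ is then the fiber of this $\mathcal K$ over $z_s$.

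Let $w_s$ be the point of that fiber closest to $w$, so that $w_0=w$. The solution of a strictly convex quadratic program is continuous and piecewise affine in its right-hand side, over the feasible right-hand sides (Bemporad et al., 2002). Thus $[0,1]$ splits into finitely many intervals, inside each of which $w_s$ stays in the relative interior of one face of $\mathcal K$.

On such an interval, $w_s$ is the projection of $w$ onto the fiber of the affine hull of that face. By (F3), this hull has direction space $T^\perp$ for some cell. The derivative of $w_s$ is therefore the least-norm $u\in T^\perp$ with $C^*u=z'-z$. Apply (9) and integrate. ∎

### B.3 Proof of Proposition 2

Let $x^\star=C\mu^\star$ and $z^\star=\eta-\mu^\star$. The optimal multipliers are $\lambda=Cz^\star-w$ for $w\in\mathcal D(z^\star)$. Each gives a stationary run $(x^\star,\mu^\star,\lambda)$. Let $V_t$ be the minimum of $E_t$ over these comparison runs. By (7),

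$$V_{t-1}-V_t\ge D_t:=2\|x^t-x^\star\|^2+\gamma\|\mu^t-\mu^{t-1}\|^2.$$

Consequently, at most $V_0/(2\rho^2)$ iterations have $\|x^t-x^\star\|\ge\rho$.

At any other iteration, the cell $F(w^t)$ contains $x^t$, so it is at distance less than $\rho$ from $U$ and must meet $U$. Hence $w^t\in\mathcal D(C^*w^t)$. By (6),

$$C^*w^t-z^\star=-(\mu^t-\mu^\star)-\gamma(\mu^t-\mu^{t-1}).$$

Choose $w\in\mathcal D(z^\star)$ by Lemma 2, and put $\lambda=Cz^\star-w$. Then $\lambda^t-\lambda=-P_{U^\perp}(w^t-w+x^t-x^\star)$. Since $\chi\ge1$ and $\|\mu^t-\mu^\star\|\le\|x^t-x^\star\|$,

$$\|\lambda^t-\lambda\|^2\le\chi\big(2\|x^t-x^\star\|+\gamma\|\mu^t-\mu^{t-1}\|\big)^2\le\chi(2+\gamma)D_t.$$

It follows that $V_t\le(K-1)D_t$, and so $V_t\le(1-1/K)V_{t-1}$. Finally, $2\|x^{t+1}-x^\star\|^2\le V_t$. ∎

## C Conditioning of factor graphs

### C.1 Matrices with few heavy rows

**Lemma 3.** *Let $A$ be an integer matrix whose rows have $\ell_1$ norm at most $h$, where $h\ge2$, and at most $s$ of which have norm above $2$. Put $\kappa=4(2h)^s$. Every nonsingular square submatrix $S$ has $S^{-1}=Z/q$, with $Z$ and $q$ integral, $1\le q\le\kappa$ and $|Z_{ij}|\le\kappa$. If $s=0$, one may take $q=2$. The same holds with columns in place of rows.*

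*Proof.* Call a row of $S$ *light* if its norm is at most $2$, and let $G$ contain the other rows. The kernel of any set of light rows is a block space. Let the columns of $Q$ be a block basis for the kernel of all the light rows. Then $GQ$ is square, nonsingular and integral, with row norms at most $h$. Put $q=2|\det GQ|\le2h^s$, where an empty determinant is $1$.

We solve $Sx=e_j$. If row $j$ is not light, let $x^0=0$. If it is light, then by independence some block basis vector $p$ for the kernel of the other light rows has $S_jp\in\{\pm1,\pm2\}$. Let $x^0=p/(S_jp)$. In both cases $x^0$ satisfies the light equations, is half-integral, and has $\|x^0\|_\infty\le1$.

Thus $x=x^0+Q\alpha$, where $GQ\alpha$ is a half-integral vector with entries at most $h$ in absolute value. A determinant is bounded by the product of the $\ell_1$ norms of its rows. By Cramer's rule, $q\alpha$ is therefore integral, with entries at most $2(2h)^s$. Hence $qx$ is integral and $\|qx\|_\infty\le\kappa$. Transposing gives the column version. ∎

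### C.2 Proof of Proposition 3

**Equations of a cell.** For a cell $F$ of the graph, write $\operatorname{aff}F=\{x:Hx=b\}$, where $H$ is integral with one block per factor. The vector $b$ is integral because $F$ has 0/1 vertices. Let $A=HC$, so that $\ker A=\ker(I-W_F)$. We choose the blocks in one of two ways.

- If a factor does not add, its direction space is a block space. Link the coordinates of each basis vector along a path, and set the remaining coordinates to zero. This gives a $\{0,\pm1\}$ matrix with at most two nonzeros in each row and each column.
- If a factor does not copy, its direction space is spanned by edge directions of the forms $e_i$ and $e_i\pm e_j$. Its unweighted orthogonal complement is then a block space. A block basis gives a $\{0,\pm1\}$ matrix with at most one nonzero in each column.

If no factor adds, the first choice makes every row of $A$ light. If no factor copies and $\Delta=2$, the second makes every column light. In the tame cases, Lemma 3 thus applies with $h=2$ and $\kappa=4$.

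For a finite library, use the choice corresponding to the smaller count, and fix arbitrary integral equations for the finitely many exceptional cells. Then $A$ has $O(r)$ heavy rows, or $O(r)$ heavy columns, of bounded norm. So $h=O(1)$ and $\kappa=4\cdot2^{O(r)}$. In every case we may assume that the columns of $H$ have $\ell_1$ norm at most $h$.

Fix a nonsingular submatrix $S=A_{\mathcal I\mathcal J}$ of order $\operatorname{rank}A$.

**The condition number.** Given $v$, let $\zeta=Cv-P_{T_F}Cv$, so that $Av=H\zeta$. The matrix $A_{\mathcal I}$ has at most $d$ rows and $d$ columns, hence at most $hd$ nonzeros. So does $H_{\mathcal I}$, since a factor acts on distinct variables. By Cauchy–Schwarz,

$$\|A_{\mathcal I}v\|_1\le h\sqrt{hd\Delta}\,\|\zeta\|.$$

Let $u$ be supported on $\mathcal J$, with $u_{\mathcal J}=S^{-1}A_{\mathcal I}v$. Then $v-u\in\ker A$ and $\|u\|\le\kappa\sqrt d\,\|A_{\mathcal I}v\|_1$. By (3),

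$$\chi(F)\le\kappa^2h^3\Delta d^2.$$

This gives both bounds on $\chi$.

**The separation.** Suppose that $F\cap U=\emptyset$. Take a closest pair $x\in F$ and $C\mu\in U$, and put $\zeta=C\mu-x$. Replace $F$ by the face with $x$ in its relative interior, and define $H,b,A,S$ for this face. The nonzero vector $\zeta$ is orthogonal to both $T_F$ and $U$, so $A\nu=b$ has no solution.

Let $\nu$ solve $A_{\mathcal I}\nu=b_{\mathcal I}$ with support in $\mathcal J$. As $q\nu$ is integral, some row $j\notin\mathcal I$ has $|A_j\nu-b_j|\ge1/q$. Write $A_j=\alpha A_{\mathcal I}$, where $\alpha=A_{j\mathcal J}S^{-1}$ satisfies $\|\alpha\|_\infty\le hd\kappa/q$. Then

$$\frac1q\le\big|(A_j\mu-b_j)-\alpha(A_{\mathcal I}\mu-b_{\mathcal I})\big|\le\frac{hd\kappa}{q}\|H\zeta\|_1\le\frac{h^2\kappa\Delta d^{3/2}}{q}\|\zeta\|.$$

In the tame cases this gives $1/\rho\le16\Delta d^{3/2}$.

**The multiplier.** Assume tameness. Let $w$ be the least-norm point of $\mathcal D(z^\star)$, and put $F=F(w)$ and $w_0=P_{T_F}w$. By (F3), $w$ also has least norm among the points of $w_0+T_F^\perp$ that $C^*$ maps to $z^\star$. Hence (9) gives

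$$\|\lambda^\star\|\le\|w\|\le\|w_0\|+\sqrt\chi\,(\|z^\star\|+\|w_0\|).$$

We have $\|z^\star\|\le2R\sqrt d$. By (F2), $w_0$ is the gradient of $g$ along $F$, on which $|g|\le R\Delta d$. It remains to find a ball of inverse polynomial radius in $F$, relative to its affine hull.

Let $\bar x$ be the mean of $\dim F+1\le\Delta d+1$ affinely independent vertices. Each facet of $F$ is a cell, so its affine hull is cut from $\operatorname{aff}F$ by one $\{0,\pm1\}$ equation. The slack of this equation is integral at the vertices, has constant sign, and is nonzero at one of the chosen vertices. Its absolute value at $\bar x$ is therefore at least $1/(\Delta d+1)$. So $\bar x$ is at distance at least $(\Delta d+1)^{-3/2}$ from every facet, and $\|w_0\|\le R(\Delta d+1)^{5/2}$. ∎

### C.3 Half-integrality

At a vertex of the local polytope, $\mu$ is the unique minimizer of $g(C\mu)-z^\top\mu$ for suitable scores. Let $F$ be the cell of $g$ with $C\mu$ in its relative interior. Since $g$ is affine on $F$, uniqueness forces $\ker A=0$. Thus $\mu=S^{-1}b_{\mathcal I}$. In the tame cases this vector is half-integral, by Lemma 3.

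## D Lower bounds

### D.1 A sufficient condition

Suppose that for each $k$ we have a graph with bounded additional scores, a variable $o$, a point $\bar\mu$, and a local vector $\bar w$ with $\|\bar w\|_\infty=O(1)$. Suppose that $C\bar\mu$ is in the relative interior of $F=F(\bar w)$, and that the following hold with $T=T_F$.

- **(S1)** For some $\beta\ge1/\operatorname{poly}(k)$, we have $F(\bar w+u)=F$ whenever $u\in T^\perp$ and $\|u\|\le\beta$. Also, every cell of $g$ within distance $\beta$ of $C\bar\mu$ contains $C\bar\mu$.
- **(S2)** Every $\nu$ satisfies $|\nu_o|\le O(2^k)\operatorname{dist}(C\nu,T)$.
- **(S3)** There are $v\in\mathbb R^d$ and $\tau\in T$ with $\|v\|=O(1)$, $v_o=\langle Ce_o,\tau\rangle=1$ and $\|Cv-\tau\|^2\le3\cdot4^{-k}$.

**Lemma 4.** *Under these conditions, both lower bounds of Proposition 1(2) hold.*

*Proof.* Let $\eta=\bar\mu+C^*\bar w$. Then $\mu^\star=\bar\mu$, and $F$ is active.

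*Backward pass.* The spaces $\{\nu:C\nu\in T\}$ and $C^*T^\perp$ are orthogonal complements. A small change of $\eta$ can thus be written as $\nu+C^*u$, with $C\nu\in T$ and $u\in T^\perp$ both small. By (S1), the solution becomes $\bar\mu+\nu$ and $F$ stays active. By (S2), $\nu_o=0$. So $\mu^\star_o$ is constant near $\eta$.

Since $0\preceq W_F\preceq I$, we have $(I-W_F^t)^2\preceq t(I-W_F)$. For $t\le4^k/12$, equation (3) and (S3) give $\|(I-W_F^t)v\|\le\frac12$. Therefore $v^\top W_F^te_o\ge\frac12$, and $\|W_F^te_o\|\ge1/(2\|v\|)$.

*Forward pass.* By (S2), the functional $P_{T^\perp}C\nu\mapsto\nu_o$ is well defined and has norm $O(2^k)$. Hence $e_o=C^*u$ for some $u\in T^\perp$ with $\|u\|=O(2^k)$. Put

$$\epsilon=3^{-k},\qquad\delta=4(1+2\gamma)\|\tau\|\epsilon.$$

For large $k$, both $\epsilon$ and $\|\delta u\|$ are at most $\beta$. By (S1), the scores $\eta$ and $\eta+\delta e_o$ then have the same solution $\bar\mu$.

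Compare the runs on these two score vectors. We have $E_0=0$, and (7) gives

$$E_t-E_{t-1}\le2\delta\|\dot x^t\|-2\|\dot x^t\|^2\le\delta^2/2.$$

Thus $\|\dot\lambda^t\|\le\delta\sqrt{\gamma t/2}$.

Suppose that both runs have error at most $\epsilon$ at iterations $t-1$ and $t$. By (S1), both of their subgradients $w^t$ lie in $\partial g(C\bar\mu)$, so $\dot w^t\perp\tau$ by (F2). Take the inner product of the difference of (6) with $\tau$, and use $\dot\lambda^t\perp Cv$:

$$\delta\le(2+4\gamma)\epsilon\|\tau\|+\|\dot\lambda^t\|\,\|\tau-Cv\|\le\frac\delta2+\delta\,2^{-k}\sqrt{3\gamma t/2}.$$

Hence $t\ge4^k/(6\gamma)$, so at least one of the two runs is slow. ∎

The stopping test of the backward pass does not detect the problem. Since $\|W_F^{t+1}-W_F^t\|\le1/(t+1)$, a tolerance $\varepsilon$ on successive iterates is met within about $1/\varepsilon$ steps, however large the remaining error.

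### D.2 Wild libraries

**Gadgets.** A gadget is a factor with a chosen cell and some designated coordinates, its *ports*. Its other coordinates are attached to fresh variables of degree one. The *literal* at a port is the variable or its negation, as dictated by the pattern.

- ADD is an adding cell. Its three literals sum to $1$.
- NOT is a face of ADD. Two of the three ports have the same sign, and setting the third literal to $0$ leaves $x+x'=1$ on these two.
- COPY is a copying cell, whose three literals are equal. If the library has none, then $\Delta\ge3$, and we use a single variable as all three ports.

A *wire* equates the literals at two ports. It consists of one NOT gadget if their signs differ, and two in series otherwise. All degrees are at most two, except at variables serving as COPY, which have degree three.

**The graph.** Take gadgets $\mathrm{ADD}_j$ and $\mathrm{COPY}_j$ for $1\le j\le k$, and let $\xi_j$ be the literal of $\mathrm{COPY}_j$. Wire two ports of $\mathrm{COPY}_j$ to $\mathrm{ADD}_j$. For $j<k$, wire its third port to $\mathrm{ADD}_{j+1}$. The remaining port of $\mathrm{ADD}_1$ is the variable $o$, with literal $\xi_0$. Finally, use two more COPY gadgets to wire $\xi_k$ to all three ports of a last ADD gadget.

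This graph has $O(k)$ variables, and the product $F$ of the chosen cells enforces (5).

Set every $\xi_j=1/3$. The ports of each gadget then lie in the relative interior of its projection. A linear map sends relative interiors onto relative interiors, so we can choose the fresh variables to put $C\bar\mu$ in the relative interior of $F$. We make the same choice for gadgets with the same type and port values. Fix scores exposing each type of gadget, and multiply their unary parts by $\deg(i)$ to obtain $\bar w$.

**Checking (S1).** A vector $u\in T^\perp$ adds the same amount to the scores of all optimal configurations of a factor, and the others trail by a fixed margin. Only finitely many factors, cells and local points occur, independently of $k$. A constant $\beta$ therefore suffices for both requirements.

**Checking (S2).** If $\operatorname{dist}(C\nu,T)\le1$, every homogeneous gadget equation holds for $\nu$ up to $O(1)$. Let $\hat\xi_j$ be the signed entry of $\nu$ corresponding to $\xi_j$. Then $\hat\xi_k=O(1)$ and $\hat\xi_{j-1}+2\hat\xi_j=O(1)$, so $|\nu_o|=|\hat\xi_0|=O(2^k)$.

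**Checking (S3).** Give $v$ the entry $(-1/2)^j$ on variables carrying $\xi_j$, and its negative on those carrying $1-\xi_j$. In each gadget but the last ADD, extend these port values to a vector of the direction space, using a fixed linear right inverse of the port projection. Give the fresh variables of the last ADD the value zero. The entries decay geometrically, so $\|v\|=O(1)$.

Let $\tau$ be $Cv$ with the block of the last ADD set to zero. Then $\tau\in T$ and $\|Cv-\tau\|^2\le3\cdot4^{-k}$. Change the signs of both vectors if needed to make $v_o=1$.

Lemma 4 now proves Proposition 1(2).

Finally, the LP-MAP solutions for the unary scores $C^*\bar w$ are exactly the points with $C\mu\in F$. They form a nonempty face of the local polytope on which $\mu_o\in\{\frac13,\frac23\}$. Its vertices are not half-integral, which completes Proposition 1(3). ∎

### D.3 Trees with budgets

**The sentence.** For $0\le j\le k$, create a chain of $\ell_j$ pairs of words, where $\ell_0=1$, $\ell_k=5$, and $\ell_j=3$ otherwise. Within chain $j$, call the pairs $(p_i,q_i)$, and let $q_0$ denote the root. Assign arc values as follows.

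| arcs | value |
|---|---|
| $q_{i-1}\to p_i$ and $p_i\to q_i$ | $1-\xi_j$ |
| $\text{root}\to q_i$ and $q_i\to p_i$ | $\xi_j$ |
| one *output* arc leaving $p_i$ | $\xi_j$ |

The output arcs end at new words $a_1,\dots,a_{k+1}$. For $j\le k$, the word $a_j$ receives one output of chain $j-1$ and two of chain $j$. The word $a_{k+1}$ receives the remaining three outputs of chain $k$.

Give each $p_i$ and $q_i$ its own $B-1$ leaf words, attached by arcs of value $1$. All other arcs have value $0$. There are $3k+3$ pairs, and so $(6B+1)(k+1)$ words. Let $\bar\mu$ be the assignment with every $\xi_j=1/3$, and let $o$ be the arc $q_1\to p_1$ of chain $0$.

**The cells.** In TREE, give score $-1$ to the arcs of value zero, $+1$ to the two arcs inside each pair, and $0$ to the rest. A best tree uses only the listed arcs, including one inner arc from each pair. It covers each pair either by $q_{i-1}\to p_i\to q_i$ or by $\text{root}\to q_i\to p_i$, and it chooses one of three parents for each $a_j$.

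Every combination of these choices is a tree, because the only directed cycles among the listed arcs lie within pairs. The cell is therefore a product of segments and triangles, with $\bar\mu$ in its relative interior.

For each BUDGET factor, take the smallest face containing $\bar\mu$, exposed by the sum of its tight inequalities. The budget is tight at every $p_i$, and at every $q_i$ except the last of its chain. As before, multiplying these scores by the degrees gives $\bar w$.

**Checking (S1).** The exposing scores are bounded integers, so other configurations trail by at least $1$. A perturbation $u$ changes a difference of scores by at most $\sqrt d\,\|u\|$.

The arborescence polytope is described by nonnegativity, unit in-degrees, and the requirement that the arcs inside a nonempty set of $s$ words have total value at most $s-1$ (Edmonds, 1967). These constraints and those of BUDGET have $\{0,\pm1\}$ coefficients and integral right-hand sides. Every nonzero slack at $\bar\mu$ is thus at least $1/3$. A cell that misses $C\bar\mu$ makes one such inequality tight, so it is at distance at least $1/(3\sqrt{2d})$. Hence $\beta=1/(5\sqrt d)$ works, and $d=O(k^2)$.

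**Checking (S2).** Each segment of the TREE cell ties the four arcs entering the words of a pair to one parameter. The budget at $q_i$ equates the parameters of consecutive pairs, and the budget at $p_i$ transfers the parameter to the output arc. The triangles at the words $a_j$ then give (5). If $\operatorname{dist}(C\nu,T)\le1$, each homogeneous equation holds up to $O(1)$. The chains have bounded length, so $|\nu_o|=O(2^k)$ as in App. D.2.

**Checking (S3).** Let $v$ be the derivative of the arc values when each $\xi_j$ moves at rate $(-1/2)^j$. Then $\|v\|=O(1)$ and $v_o=1$. Let $\tau$ be $Cv$ with the TREE copies of the three arcs into $a_{k+1}$ set to zero. Then $\tau\in T$, $\langle Ce_o,\tau\rangle=1$ and $\|Cv-\tau\|^2\le3\cdot4^{-k}$.

Lemma 4 proves Proposition 4. ∎
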